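# Learning Unions of Convex Concepts from Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that a union of $s$ convex sets in $\mathbb R^n$ can be learned from labeled Gaussian examples in time**
$$(n2^k)^{O(s^2\log 2s)}\cdot(k/\epsilon)^{O(k)},$$
**where $k$ is the dimension of the span of their normals and $\epsilon$ is the error. The exponent of $n$ depends on neither $k$ nor $\epsilon$. Vempala proved such a bound for one convex set; earlier bounds for unions have an exponent that grows with $k$. Our result holds for every monotone Boolean function of $s$ convex sets. For statistical query algorithms it fails for all other Boolean functions, apart from negations of monotone ones. The key step shows that restricting a Gaussian to such a set changes a moment of degree $O(s^2\log 2s)$, whatever the dimension and the measure of the set.**

***Index Terms*—High-dimensional learning; unions of convex sets; PCA; Gaussians; moments; plank problem**

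## I. Introduction

Points in $\mathbb R^n$ are drawn from an unknown Gaussian and labeled by an unknown set that depends on only $k$ directions. When can this set be learned in time that is a fixed polynomial in $n$, times a function of $k$ and the error? Vempala [Vem10] showed that convexity suffices. A convex restriction lowers the variance of a Gaussian in every relevant direction, so Principal Component Analysis (PCA) of the positive examples finds the relevant subspace.

This argument fails as soon as the positive region has two pieces. Two thin parallel slabs, at distance about one on either side of the origin, can leave both the mean and the covariance unchanged. Fourth moments expose this example. But $s$ convex sets in $\mathbb R^k$ have infinitely many degrees of freedom, and one might expect them to match more and more moments as $k$ grows. We prove that they cannot.

Let $K_1,\dots,K_s$ be convex sets and $g:\{0,1\}^s\to\{0,1\}$. We call
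$$A=\{x:\ g(1_{K_1}(x),\dots,1_{K_s}(x))=1\}$$
a *$g$-combination*, and a *monotone combination* if $g$ is nondecreasing in each argument. The main example is the union. For instance, an OR of $s$ ANDs of halfspaces is a monotone combination of $s$ sets, however long the ANDs are. The *normal subspace* $W$ is the span of the normals to supporting hyperplanes of all the $K_i$. The label of $x$ depends only on its projection $P_Wx$.

### A. Results

The learner knows $s$, a bound $k\ge\dim W$, and $\epsilon\in(0,1/2)$. It need not know $g$ or the Gaussian. With probability $2/3$ it must output a hypothesis of error at most $\epsilon$. Repetition and validation raise this probability in the usual way.

**Theorem 1.1:** A monotone combination of $s$ convex sets with a normal subspace of dimension at most $k$ can be learned from any Gaussian in $\mathbb R^n$ with time and sample complexity
$$(n2^k)^{O(s^2\log 2s)}\cdot (k/\epsilon)^{O(k)}.$$

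For fixed $\epsilon$, other parameters in the same algorithm give a better dependence on $k$.

**Theorem 1.2:** The same class can be learned with time and sample complexity
$$n^{O(s^2/\epsilon^2)}\cdot(sk/\epsilon)^{O(s^2\sqrt k/\epsilon^2)}.$$
If the $K_i$ are polyhedra defined by $k$ halfspaces in total, $\sqrt k$ can be replaced by $\log 2k$.

Thus, for fixed $s$ and $\epsilon$, a union of $s$ polyhedra with $2^{O(\sqrt{\log n})}$ facets is learnable in polynomial time.

Theorem 1.1 rests on the following statement about the standard Gaussian measure $\gamma$, which is our main contribution.

**Theorem 1.3:** For every $s\geq 1$ there is $m=O(s^2\log 2s)$ with the following property. For every $k$ and every monotone combination $A$ of $s$ convex sets in $\mathbb R^k$, there is a polynomial $Q$ of degree at most $m$, with mean $0$ and variance $1$ under $\gamma$, such that
$$\int_A Q\,d\gamma\ \ge\ \frac{e^{-m}}{2\sqrt k}\,\min\{\gamma(A),1-\gamma(A)\}.$$

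Monotonicity is exactly the right hypothesis. A statistical query (SQ) algorithm asks for expectations of $[-1,1]$-valued functions of a labeled example, and receives them up to an additive *tolerance*. For standard Gaussian input, our algorithm can be run in this model.

**Theorem 1.4:** Suppose neither $g$ nor $1-g$ is monotone. For every integer $t\ge2$ there are $k$ and $\epsilon>0$ such that, for large $n$, any SQ algorithm with tolerance at least $3n^{-t/8}$ needs $2^{\Omega(n^{1/4})}$ queries to learn $g$-combinations with $\dim W\le k$ to error $\epsilon$ under $\gamma$. For unions of $s\ge2$ convex sets, the same lower bound holds with $t=s$ and $k=1$.

So, in the SQ model, $g$-combinations can be learned with complexity $n^{O_g(1)}F(k,\epsilon)$ for some function $F$ if and only if $g$ or $1-g$ is monotone.

## II. Related work

Blum and Kannan [BK97] learned intersections of a constant number of halfspaces over the uniform distribution on a ball. For Gaussians, Vempala [Vem10] removed $k$ from the exponent of $n$, for any single convex concept. Diakonikolas, Kane and Stewart [DKS18] gave a noise-tolerant algorithm of this kind for intersections of halfspaces.

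Klivans, O'Donnell and Servedio [KOS08] learn sets of Gaussian surface area $\Gamma$ in time $n^{O(\Gamma^2/\epsilon^2)}$; see [PSW26] for the agnostic setting. For our classes this gives $n^{O(s^2\sqrt k/\epsilon^2)}$ and $n^{O(s^2\log 2k/\epsilon^2)}$. Recent work treats functions of halfspaces under logconcave distributions [DKM26] and intersections of quadratic threshold functions [DKM+26]. Those classes are defined by few algebraic inequalities, whereas our convex sets are arbitrary. To our knowledge, no bound with exponent independent of $k$ was available for unions of convex sets.

Growing a subspace by conditioning on the directions already found is an established method [CKM21], [DIKZ25], [DLB25]. The last two papers show that its cost is governed by the lowest degree of a nonvanishing conditional moment, called the *generative leap exponent* in [DLB25]. Our algorithm follows this method. What is new is the bound on that degree in Theorem 1.3.

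Several other ingredients have earlier sources. Lemma 4.5 is a version of Bang's lemma [Ban51] for convex sets, close to arguments of Kadets [Kad05] and Ambrus [Amb23]. The functional $\Phi$ below is, up to scaling, the total convex influence of De, Nadimpalli and Servedio [DNS22], who bound it from below using the inradius and isoperimetry. Lemma 4.8 uses a device of Nazarov [Naz03]. The passage from matching moments to SQ lower bounds, and the use of Gauss–Hermite quadrature in it, follow [DKS17].

## III. Algorithm

Let $f=1_A$. Given a subspace $V$, write $x=y+z$ with $y\in V$ and $z\in V^\perp$. Let $\mathcal P_V$ be the space of polynomials of degree at most $D$ in $y$ and at most $m$ in $z$. Let $\Pi_V$ be the orthogonal projection onto $\mathcal P_V$ in $L^2(\gamma)$.

> **Grow-Subspace**
>
> Input: Labeled examples, integers $D,m$, and $\alpha,\lambda\in(0,1)$.
>
> 1) (*Make isotropic*) Apply an affine map that makes the input distribution standard. Set $V=\{0\}$.
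> 2) (*Fit*) From fresh examples, find $h\in\mathcal P_V$ with $\|h-\Pi_Vf\|_2\le\alpha$.
> 3) (*PCA*) Compute $M=\mathbb E[\nabla_zh\,\nabla_zh^T]$. If its top eigenvalue is at least $\lambda$, add a top unit eigenvector to $V$ and go to Step 2.
> 4) (*Output*) Let $h_0(y)=\mathbb E_z\,h(y+z)$. Label $x$ positive iff $h_0(P_Vx)\ge1/2$.

Suppose there are at most $T$ rounds and $\dim\mathcal P_V\le N$ throughout. In Step 2 we take empirical Hermite coefficients from $10TN/\alpha^2$ examples. By Markov's inequality, all rounds succeed with probability $9/10$. The complexity is $\mathrm{poly}(n,N,T,1/\alpha)$. These estimates can also be obtained by statistical queries, since clipping a unit-norm polynomial at $\pm B$ changes its coefficient by at most $1/B$.

Affine maps preserve our concept classes. With polynomially many additional unlabeled examples, Step 1 brings the whole subsequent sample within total variation distance $1/10$ of a standard Gaussian sample. (For a degenerate Gaussian, work in its affine hull.) We therefore assume that the input distribution is $\gamma$ and that Step 2 always succeeds.

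## IV. Analysis

Here is the plan for Theorem 1.3. If all the $K_i$ contain a ball centered at the origin, then dilating $A$ increases its measure, and the statistic $|x|^2$ detects $A$. In general, we find a point $c$, not too far from the origin, that is deep inside some of the $K_i$ and far from all the others. A polynomial weight moves the center of the Gaussian to $c$. Within a window around $c$, the dilation argument applies.

The difficulty lies outside the window. That region has small mass, but $|x|^2$ fluctuates by $\sqrt k$ there, and the signal may be as small as $\min\{\gamma(A),1-\gamma(A)\}$. A direct estimate would make the degree depend on $k$ or on $\gamma(A)$. We avoid this with a one-sided inequality for the second moment that involves only $s$ (Lemma 4.6).

### A. Preliminaries

The letter $C$ denotes absolute constants. Norms of functions are taken with respect to $\gamma$, and norms of matrices are operator norms. The *weight* of a function on a set of degrees is the sum of its squared Hermite coefficients on those degrees. A measure is *strongly logconcave* if its density is a logconcave function times the standard Gaussian density. This property survives translation, exponential tilting, and conditioning on convex sets or affine subspaces. We use four known facts.

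**Lemma 4.1:** A strongly logconcave probability measure $\mu$ has covariance at most $I$ [BL76], [Vem10]. The $\mu$-surface area of a set $S$ is at least $\frac12\min\{\mu(S),1-\mu(S)\}$ [BaL96].

**Lemma 4.2:** [LV07] If a real random variable $T$ has logconcave density $\rho$, then $\Pr(\rho(T)\le a\sup\rho)\le a$ for all $a>0$.

**Lemma 4.3:** [OD14] A polynomial $Q$ of degree at most $m$ satisfies $\|Q\|_2\le e^m\|Q\|_1$.

**Lemma 4.4:** The indicator of a set of Gaussian surface area $\Gamma$ has weight at most $C\Gamma/\sqrt D$ above degree $D$ [Led94], [KOS08]. A convex set in $\mathbb R^k$ has $\Gamma\le4k^{1/4}$ [Bal93]. An intersection of $k$ halfspaces has $\Gamma\le C\sqrt{\log 2k}$ (Nazarov; see [KOS08]).

The surface area of a Boolean combination is at most the sum of the surface areas of its constituents.

Convex sets can be approximated in measure by polyhedra. In a fixed dimension, the inequalities in Theorem 1.3 and Lemma 4.8 pass to such limits. **In Sections B–D we therefore take the $K_i$ to be closed polyhedra in $\mathbb R^k$.**

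Up to a null set, $A$ is then a union of cells of a hyperplane arrangement. Let $\partial A$ consist of the faces separating a cell of $A$ from a cell of $A^c$, and let $\nu$ be the outer unit normal. When we cross such a face out of $A$, monotonicity forces us to leave some $K_i$. Hence:

$(\ast)$ *Every face of $\partial A$ lies in a facet of some $K_i$ with the same outer normal.*

### B. A point far from every boundary

**Lemma 4.5:** For every $L>0$ there is a point $c$ with $|c|\le2Ls$ such that each nonempty $K_i$ either contains the ball of radius $L$ about $c$ or is at distance at least $L$ from $c$.

*Proof:* Discard the empty sets and let $d_i(x)=\mathrm{dist}(x,K_i)$. Let $c$ maximize
$$F(x)=2L\sum_i d_i(x)-|x|^2/2.$$
Let $v_i$ be a subgradient of the convex function $d_i$ at $c$. We take $v_i=0$ if $c\in K_i$; otherwise $v_i$ is a unit vector. For all $h$,
$$0\ge F(c+h)-F(c)\ge\Big(2L\sum_i v_i-c\Big)\cdot h-|h|^2/2.$$
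So $c=2L\sum_i v_i$, and $|c|\le 2Ls$. Using the subgradient inequality for every index except $i$ now gives
$$2L\big(d_i(c+h)-d_i(c)-v_i\cdot h\big)\le|h|^2/2.$$

If $c\notin K_i$, the choice $h=-2Lv_i$ gives $d_i(c)\ge L$. If $c\in K_i$, consider any halfspace $\{u\cdot(x-c)\le a\}$ containing $K_i$, with $|u|=1$. For $h=2Lu$ we have $d_i(c+h)\ge2L-a$, and hence $a\ge L$. ∎

### C. A one-sided bound on the second moment

Define
$$\Phi(A)=\int_A(k-|x|^2)\,d\gamma=\int_{A^c}(|x|^2-k)\,d\gamma.$$
For a subset of a subspace, $\Phi$ is computed within that subspace.

A *query tree of depth $N$* reads at most $N$ values $u_1\cdot x,u_2\cdot x,\dots$, where the $u_i$ are orthonormal. Each direction, and the decision to stop, is a Borel function of the earlier values. We write $Y(x)$ for the Euclidean norm of the list of values read.

**Lemma 4.6:** Let $A$ be a monotone combination of $s$ polyhedra, and let $N_s=s(s+1)/2$. Then

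(a) $\Phi(A)\ge-N_s\,\gamma(A^c)$;

(b) $\Phi(A)\ge-\int_AY^2\,d\gamma$ for some query tree of depth $N_s$.

*Proof:* If $S$ is star-shaped about $c$, then $\gamma(c+t(S-c))$ is nondecreasing in $t$. Differentiating at $t=1$ gives
$$\int_S\big(k-|x|^2+c\cdot x\big)\,d\gamma\ge0, \tag{1}$$
with equality if $S$ is a cone with apex $c$.

We use induction on $s$. For $s=0$, the set $A$ is empty or everything, and $\Phi(A)=0$. For $s\ge1$ we choose affine functions $\ell_i$ with $\ell_i\le0$ on $K_i$, and a set $H$, as follows.

- If $\bigcap K_i=\emptyset$, Farkas' lemma gives such functions with $\sum\ell_i\equiv1$. Put $H=\emptyset$.
- Otherwise let $c$ be the point of $\bigcap K_i$ nearest the origin. The optimality conditions give such functions with $\sum\ell_i(x)=|c|^2-c\cdot x$. Put $H=\{x:c\cdot x\ge|c|^2\}$.

Let $V$ be the span of the gradients of the $\ell_i$, of dimension $d\le s$, and write $x=y+z$ accordingly. Membership in $H$ depends only on $y$.

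If $y\notin H$, then some $\ell_i(y)>0$, so $K_i$ misses $y+V^\perp$. The fiber $A_y=\{z:y+z\in A\}$ is then a monotone combination of $s-1$ polyhedra. Let $Y_y$ be given by its query tree. By induction,
$$\int_{A^c\setminus H}(|x|^2-k)\,d\gamma\ge-(d+N_{s-1})\,\gamma(A^c\setminus H),$$
$$\int_{A\setminus H}(k-|x|^2)\,d\gamma\ge-\int_{A\setminus H}\big(|y|^2+Y_y(z)^2\big)\,d\gamma.$$

If $H\neq\emptyset$, it is a cone with apex $c$. Every $K_i$ contains $c$ and $g$ is monotone, so $A\cap H$ is star-shaped about $c$. Since $c\in V$, on $H$ we have $|y|\ge|c|$, and so $0\le c\cdot x\le|y|^2$. Applying (1) to $A\cap H$ and to $H$ gives
$$\int_{A^c\cap H}(|x|^2-k)\,d\gamma\ge0,\qquad \int_{A\cap H}(k-|x|^2)\,d\gamma\ge-\int_{A\cap H}|y|^2\,d\gamma.$$

Adding the corresponding inequalities proves (a) and (b). The tree reads $y$ and, if $y\notin H$, continues with the tree of $A_y$. All choices can be made semialgebraic functions of the coefficients of the polyhedra, so the tree is Borel. ∎

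To use (b), we must control $Y$ on sets of arbitrarily small Gaussian measure.

**Lemma 4.7:** Let $\mu$ be a strongly logconcave probability measure with mean $\bar x$. For every query tree of depth $N$ and every integer $r\ge1$,
$$(\mathbb E_\mu Y^r)^{1/r}\le|\bar x|+N(4+r).$$

*Proof:* Consider one query $T=u\cdot x$. Let $\rho$ be its density and $\bar x(t)=\mathbb E[x\mid T=t]$. Let $\Lambda(\theta)=\ln\mathbb E e^{\theta\cdot x}$. For a unit vector $\theta$, let $\mu_\theta$ be the tilt of $\mu$ by $e^{\theta\cdot x-\Lambda(\theta)}$, and let $\rho_\theta$ be the density of $T$ under $\mu_\theta$. Lemma 4.1 gives $\nabla^2\Lambda\preceq I$, so
$$\Lambda(\theta)\le\theta\cdot\bar x+1/2,\qquad\Lambda(2\theta)-2\Lambda(\theta)\le1.$$

The set $J=\{\rho_\theta>\frac12\sup\rho_\theta\}$ has length at most $2/\sup\rho_\theta$. By Lemma 4.2 and Cauchy–Schwarz,
$$\tfrac14\le\mu_\theta(T\in J)^2\le e\,\mu(T\in J)\le2e\sup\rho/\sup\rho_\theta.$$
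Hence $\sup\rho_\theta\le8e\sup\rho$. By Jensen's inequality,
$$\theta\cdot\bar x(t)\le\ln\mathbb E[e^{\theta\cdot x}\mid T=t]=\Lambda(\theta)+\ln\frac{\rho_\theta(t)}{\rho(t)}.$$
Since $\theta$ is arbitrary, $|\bar x(t)-\bar x|\le4+\ln(\sup\rho/\rho(t))$. By Lemma 4.2, the logarithm is stochastically dominated by a standard exponential variable. So one query moves the mean by at most $4+r$ in $L^r$.

Each conditional measure is again strongly logconcave, so the same bound applies to every query. The final conditional mean agrees with $x$ in all queried directions, so its length is at least $Y$. Minkowski's inequality finishes the proof. ∎

The last lemma of this section is needed only for Theorem 1.2.

**Lemma 4.8:** If $A$ is a monotone combination of $s$ convex sets, then $1_A$ has weight at most $C(s+\Phi(A))/\sqrt m$ above degree $m$.

*Proof:* Let $\sigma$ denote Gaussian surface measure. By the divergence theorem, $\Phi(A)=\int_{\partial A}x\cdot\nu\,d\sigma$. If a facet $F$ of $K_i$ lies in $\{x\cdot\nu=a\}$, then the prism $F+\mathbb R_+\nu$ has measure
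$$\sigma(F)\int_0^\infty e^{-at-t^2/2}\,dt\ \ge\ \sigma(F)(1-a)_+,$$
using $e^{-at}\ge1-at$. The prisms over different facets of $K_i$ are disjoint up to null sets. So $(\ast)$ gives $\int_{\partial A}(1-x\cdot\nu)\,d\sigma\le s$, that is, $\sigma(\partial A)\le s+\Phi(A)$. Now apply Lemma 4.4. ∎

### D. Low moments suffice

*Proof:* (of Theorem 1.3.) Let $q=\min\{\gamma(A),\gamma(A^c)\}$, and assume $q>0$. Let $j=\lceil C_1\log_2(2s)\rceil$, where $C_1\ge14$ will be chosen last. The constants $C$ below do not depend on $C_1$. Put $L=1+4\sqrt j$, let $b$ be the least even integer with $b\ge64L^2s^2$, and set $m=2b$. Then $m=O(s^2\log 2s)$.

Suppose the theorem fails for $A$. By Lemma 4.3, for $S\in\{A,A^c\}$ and every polynomial $Q$ of degree at most $m$,
$$\Big|\int_SQ\,d\gamma-\gamma(S)\int Q\,d\gamma\Big|\le\frac q{2\sqrt k}\int|Q|\,d\gamma. \tag{2}$$

**Step 1: moving the center.** Take $c$ from Lemma 4.5, so that $b\ge16|c|^2$. Write $\xi=x-c$ and $\tau=c\cdot\xi$. Let $\gamma_c=N(c,I)$, and define the finite measure
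$$d\mu=\omega\,d\gamma_c,\qquad\omega=(1+\tau/b)^be^{-\tau}.$$
Then $d\mu/d\gamma=e^{|c|^2/2}(1+\tau/b)^b$ is a nonnegative polynomial of degree $b$. So (2) holds with $\mu$ in place of $\gamma$ in the three integrals, for all $Q$ of degree at most $b$.

Under $\gamma_c$, the variable $\tau$ is a centered Gaussian of variance $|c|^2\le b/16$. For $\tau\ge-b$ we have $\omega\le1$. For $\tau<-b$ we have $\omega^2\le e^{-4\tau}\le e^{-8\tau-4b}$, and the last function has mean $e^{32|c|^2-4b}\le1$. Thus $\int\omega^2\,d\gamma_c\le2$. Also, $\omega\ge e^{-1/4}$ on the event $|\tau|\le\sqrt b/2$, which has probability at least $3/4$. Thus $\mu(\mathbb R^k)\ge1/2$.

It follows that for $S\in\{A,A^c\}$ and every nonnegative polynomial $Q$ of degree at most $b$,
$$\mu(S)\ge\gamma(S)/4,\qquad\int_SQ\,d\mu\le3\gamma(S)\Big(\int Q^2\,d\gamma_c\Big)^{1/2}. \tag{3}$$

Let $E\in\{A,A^c\}$ have Gaussian measure $q$. Put $\psi=1_A$ if $E=A$, and $\psi=1_A-1$ otherwise, so that $|\psi|=1_E$. Write $c=|c|u_0$ with $|u_0|=1$. Since $\omega$ depends only on $u_0\cdot\xi$, Cauchy–Schwarz gives
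$$\Big|\int(k-|\xi|^2)\,d\mu\Big|=\Big|\int\big(1-(u_0\cdot\xi)^2\big)\,d\mu\Big|\le2,\qquad\int\big|k-|\xi|^2\big|\,d\mu\le2\sqrt k.$$
Hence (2) yields
$$\int\psi\,(k-|\xi|^2)\,d\mu\le3q. \tag{4}$$
We will show that the left side is at least $(L/16-C)q$.

**Step 2: the window.** Each nonempty $K_i$ that does not contain $c$ lies in a halfspace $\{u_i\cdot\xi\ge L\}$ with $|u_i|=1$. Let $U$ consist of these $u_i$ together with $\pm u_0$. Define
$$G=\max_{u\in U}u\cdot\xi,\qquad\chi=\min\{1,(L-G)_+\},\qquad\Omega=\{G>L-1\}.$$
The cutoff $\chi$ is logconcave and equals $1$ outside $\Omega$.

Apply (3) to each $(u\cdot\xi/(L-1))^{2j}$, using that the $4j$-th moment of a standard Gaussian is at most $(4j)^{2j}$. Since $|U|\le3s$, we get, for $S\in\{A,A^c\}$,
$$\mu(S\cap\Omega)\le\kappa^2\gamma(S),\qquad\text{where }\kappa=3\sqrt s\,2^{-j}. \tag{5}$$
Because $j\ge14\log_2(2s)$, we have $\kappa js^6\le1$. In particular, $\kappa L^2s^6\le25$ and $\kappa^2\le1/8$.

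**Step 3: inside the window.** Let $\varrho$ be the Lebesgue density of $\chi\,d\mu$. On its support, $|\tau|\le L|c|\le b/2$. The function $\omega$ is logconcave there, so $\varrho$ is strongly logconcave. By (3) and (5), both $A$ and $A^c$ have $\varrho$-mass at least $q/8$.

Every $K_i$ that meets $\{\chi>0\}$ contains the ball of radius $L$ about $c$. So, by $(\ast)$, $\xi\cdot\nu\ge L$ on $\partial A\cap\{\chi>0\}$. The divergence theorem and Lemma 4.1 give
$$\int\psi\,\mathrm{div}(\varrho\,\xi)\,dx=\int_{\partial A}\varrho\;\xi\cdot\nu\ \ge\ L\int_{\partial A}\varrho\ \ge\ Lq/16.$$
On the other hand,
$$\mathrm{div}(\varrho\,\xi)\,dx=\Big(\chi\,(k-|\xi|^2)-\chi\,\frac{\tau^2}{b+\tau}+\xi\cdot\nabla\chi\Big)d\mu.$$
The second term is at most $2\tau^2/b$ in absolute value, and the third is at most $L1_\Omega$. By (3) and (5), each contributes at most $Cq$ over $E$. Therefore
$$\int\psi\,\chi\,(k-|\xi|^2)\,d\mu\ge(L/16-C)q. \tag{6}$$

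**Step 4: outside the window.** Let $V=\mathrm{span}\,U$. It contains $c$ and has dimension $d\le s+1$. Write $x=y+z$ accordingly. Both $\chi$ and $d\mu/d\gamma$ depend only on $y$, and
$$k-|\xi|^2=(d-|y-c|^2)+(k-d-|z|^2).$$
We integrate each bracket against $\psi(1-\chi)\,d\mu$. By Cauchy–Schwarz, (3) and (5), the first contributes at most $C\kappa\sqrt s\,q\le Cq$ in absolute value. The second contributes
$$I=\int_V(1-\chi)\,\frac{d\mu}{d\gamma}\,\Phi(A_y)\,d\gamma(y).$$

If $E=A^c$, Lemma 4.6(a) gives $I\ge-N_s\,\mu(E\cap\Omega)\ge-Cq$.

If $E=A$, consider the query tree that reads $y$ and then runs the tree of $A_y$ from Lemma 4.6(b). Its depth is $N\le3s^2$, and
$$I\ge-\int_{A\cap\Omega}Y^2\,d\mu\ge-\kappa\sqrt q\,\Big(\int_AY^4\,d\mu\Big)^{1/2}. \tag{7}$$

By monotonicity, $A$ is a union of at most $2^s$ intersections of the $K_i$. Cut each of these by the hyperplane $\tau=-b$. This covers $A$ by at most $2^{s+1}$ convex sets $B\subseteq A$, on each of which $\mu$ is strongly logconcave. Ignore those of measure zero.

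Let $r=2s+2$. Let $\bar x_B$ be the mean of $\mu$ conditioned on $B$, and let $u$ be a unit vector parallel to $\bar x_B-c$. By (3) and Jensen's inequality,
$$\mu(B)\le\mu(A)\le3q,\qquad\mu(B)\,|\bar x_B-c|^r\le\int_A(u\cdot\xi)^r\,d\mu\le3q\,(2r)^{r/2}.$$
Lemma 4.7 now gives
$$\int_BY^r\,d\mu\le3q\,\big(|c|+\sqrt{2r}+N(4+r)\big)^r\le3q\,(CLs^3)^r.$$
There are at most $2^{r/2}$ pieces. Summing over them and applying Hölder's inequality gives $\int_AY^4\,d\mu\le Cq(Ls^3)^4$. So (7) gives $I\ge-C\kappa L^2s^6q\ge-Cq$.

In both cases,
$$\int\psi\,(1-\chi)(k-|\xi|^2)\,d\mu\ge-Cq.$$
Together with (4) and (6), this bounds $L$ by an absolute constant. That is a contradiction when $C_1$ is large enough. ∎

### E. Proofs of Theorems 1.1 and 1.2

Let $\eta=\epsilon/36$ and $R=D+m$. It suffices to show that $\|h_0-f\|_2\le3\sqrt\eta$ when the algorithm stops, since the output then has error at most $4\cdot9\eta=\epsilon$.

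Write $M_V(h)=\mathbb E[\nabla_zh\,\nabla_zh^T]$ and $M_V=M_V(\Pi_Vf)$. We use three consequences of the Hermite expansion.

1) The range of $M_V$ lies in $W'=P_{V^\perp}W$, because $f$ depends only on $V\oplus W'$. So $M_V$ has rank at most $k$.
2) The weight of $f$ with $y$-degree at most $D$ and $z$-degree in $[1,m]$ is at most $\mathrm{tr}\,M_V\le k\|M_V\|$.
3) For $h\in\mathcal P_V$ we have $\mathbb E|\nabla_zh|^2\le m\|h\|_2^2$. So $\|M_V\|\le m$, and if $\|h\|_2\le2$ then $\|M_V(h)-M_V\|\le3m\|h-\Pi_Vf\|_2$.

*Proof:* (of Theorem 1.1.) Take $m$ from Theorem 1.3 and $\lambda=e^{-2m}\eta^2/(16k^2)$. By Lemma 4.4, we can choose $D=\mathrm{poly}(1/\lambda)$ so that $f$ has weight at most $2k\lambda$ above degree $D$. Set
$$\alpha_t=\big(\lambda/(18R^2)\big)^{k+1-t},\qquad\alpha=\alpha_0.$$

We claim that after $t$ vectors have been added, $V=OV_0$ for a $t$-dimensional subspace $V_0\subseteq W$ and an orthogonal map $O$ with $\|O-I\|\le\alpha_t$. In particular, $t\le k$. The claim is clear for $t=0$. Assume it for $t$.

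Composition with $O$ acts on Hermite tensors of degree $\ell$ by $(O^T)^{\otimes\ell}$, which is within $\ell\alpha_t$ of the identity. Since $(\Pi_Vf)\circ O=\Pi_{V_0}(f\circ O)$,
$$\|h\circ O-\Pi_{V_0}f\|_2\le\alpha+R\alpha_t\le2R\alpha_t. \tag{8}$$
The matrix of Step 3 is $M=O\,M_{V_0}(h\circ O)\,O^T$. By fact 3,
$$\|M-M_{V_0}\|\le8R^2\alpha_t<\lambda/2. \tag{9}$$

Suppose a vector $u$ with eigenvalue $\lambda'\ge\lambda$ is added. Then $|u-M_{V_0}u/\lambda'|\le8R^2\alpha_t/\lambda<1/2$. By fact 1, some unit vector $v\in W\cap V_0^\perp$ satisfies $|u-v|\le16R^2\alpha_t/\lambda$. Both $Ov$ and $u$ are orthogonal to $V$, so the plane rotation taking $Ov$ to $u$ fixes $V$. Compose it with $O$ and add $v$ to $V_0$. The new map is within $2\alpha_t+|u-v|\le\alpha_{t+1}$ of the identity. This proves the claim.

When the algorithm stops, (9) gives $\|M_{V_0}\|<2\lambda$. Decompose $x=y+z$ with respect to $V_0$, and let $p_y=\gamma(A_y)$. By fact 2 and the choice of $D$, the total weight of $f$ with $z$-degree in $[1,m]$ is at most $4k\lambda$. Each fiber depends on at most $k$ coordinates, so Theorem 1.3 bounds this weight from below by
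$$\frac{e^{-2m}}{4k}\,\mathbb E_y\min\{p_y,1-p_y\}^2.$$
Hence $\|f-p_y\|_2^2=\mathbb E\,p_y(1-p_y)\le\eta$.

Truncating $p_y$ to degree $D$ changes it by at most $\sqrt{2k\lambda}\le\sqrt\eta$. By (8), $h_0\circ O$ is within $2R\alpha_t$ of this truncation. Also $\|h_0-h_0\circ O\|_2\le2R\alpha_t$. Altogether, $\|h_0-f\|_2\le3\sqrt\eta$.

There are at most $k+1$ rounds, $\dim\mathcal P_V\le(D+1)^k(n+1)^m$, and $1/\alpha=(e^mk/\epsilon)^{O(k)}$. This gives the stated complexity. ∎

*Proof:* (of Theorem 1.2.) Take $m=\lceil Cs^2/\eta^2\rceil$, $\lambda=\eta/(4k^2)$ and $\alpha=\lambda/(6m)$. Choose $D$ so that $f$ has weight at most $\eta$ above degree $D$. By Lemma 4.4, $D=O(s^2\sqrt k/\epsilon^2)$ suffices in general, and $D=O(s^2\log 2k/\epsilon^2)$ suffices for polyhedra. By fact 3, $\|M-M_V\|\le\lambda/2$ in every round.

Let $f_R$ be the part of $f$ of degree at most $R$. It depends only on $P_Wx$. For $u\perp V$, the operator $\partial_u$ maps components of different bidegrees in $(y,z)$ to orthogonal functions. So every added vector $u$ satisfies
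$$\lambda/2\le\|\partial_u\Pi_Vf\|_2^2\le\|\partial_uf_R\|_2^2\le R\,|P_Wu|^2.$$
The added vectors are orthonormal, so there are at most $2kR/\lambda$ of them. The complexity follows from $\dim\mathcal P_V\le(\dim V+1)^D(n+1)^m$.

When the algorithm stops, the weight of $f$ with $y$-degree at most $D$ and $z$-degree in $[1,m]$ is at most $2k\lambda=\eta/(2k)$. In particular,
$$\mathbb E_y\Phi(A_y)=\mathbb E\big[f\cdot(\dim W'-|P_{W'}z|^2)\big]\le\sqrt{2k}\,\sqrt{\eta/(2k)}\le1.$$
Applying Lemma 4.8 to each fiber and averaging, the weight with $z$-degree above $m$ is at most $C(s+1)/\sqrt m\le\eta$. The weight with $y$-degree above $D$ is also at most $\eta$. Hence $\|h_0-f\|_2\le\sqrt{3\eta}+\alpha\le3\sqrt\eta$. ∎

### F. Proof of Theorem 1.4

Call $S\subset\mathbb R^k$ *$t$-hidden* if $0<\gamma(S)\le1/2$ and $\gamma$ conditioned on $S$ has the same moments of degree less than $t$ as $\gamma$. Let $\Psi(x)$ be the vector of orthonormal Hermite polynomials of degree less than $t$. Call distinct points $x_1,\dots,x_N$ a *cubature* if the vectors $\Psi(x_i)$ span their space and $\sum a_i\Psi(x_i)=\mathbb E\Psi$ for some positive weights $a_i$.

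**From cubatures to hidden sets.** Suppose each point $x_i$ of a cubature has an increasing family of sets $S_i(\delta)$, of measure $\delta$, that shrink to $x_i$ as $\delta\to0$. The continuous maps
$$a'\mapsto\delta^{-1}\sum_i\int_{S_i(\delta a_i')}\Psi\,d\gamma$$
converge uniformly near $a$ to the surjective linear map $a'\mapsto\sum a_i'\Psi(x_i)$. Restrict them to an affine subspace through $a$ on which the limit is bijective. By Brouwer's theorem, for all small $\delta$ they take the value $\mathbb E\Psi$ at some positive $a'$ near $a$. The disjoint union $\bigcup S_i(\delta a_i')$ is then $t$-hidden.

The $s$ Gauss–Hermite nodes form a cubature for $k=1$ and $t=s$. So some union of $s$ intervals is $s$-hidden.

**A hidden difference of two polytopes.** Fix $t$ and let $k\to\infty$. Let $d=k^{O(1)}$ be the length of $\Psi$, and draw $N=d^5$ independent points from $\gamma$. Let $\hat\Psi$ and $\hat G$ be the empirical means of $\Psi$ and $\Psi\Psi^T$. The coordinates of $\Psi$ have fourth moments $O_t(1)$. By Markov's inequality, with probability at least $1/2$,
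$$\|\hat G-I\|=O_t(d^{-3/2}),\qquad|\hat\Psi-\mathbb E\Psi|=O(d^{-2}),\qquad\max_i|\Psi(x_i)|=O_t(d^{7/4}).$$
For large $k$, the weights
$$a_i=\frac1N\Big(1+\Psi(x_i)^T\hat G^{-1}(\mathbb E\Psi-\hat\Psi)\Big)$$
are then positive, and they make the points a cubature.

Moreover, $x_i\cdot x_j<|x_i|^2$ for all $i\ne j$ with probability $1-N^2e^{-\Omega(k)}$. In that case the caps of $K=\mathrm{conv}\{x_i\}$ in direction $x_i$ shrink to $x_i$. Use these caps as the sets $S_i$. Cutting them off leaves a polytope $K'\subset K$, and $K\setminus K'$ is $t$-hidden.

If neither $g$ nor $1-g$ is monotone, there is a chain $a\le b\le c$ in $\{0,1\}^s$ with $g(a)=g(c)\ne g(b)$. Indeed, after negating $g$ we may assume $g(0)=0$; then take $a=0$ and a pair $b\le c$ violating monotonicity. Let $K_i$ be $\mathbb R^k$, $K$, $K'$ or $\emptyset$ according as bit $i$ first equals $1$ at $a$, at $b$, at $c$, or never. The resulting $g$-combination is $K\setminus K'$ or its complement.

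**From hidden sets to lower bounds.** Let $S$ be $t$-hidden, $p=\gamma(S)$ and $\epsilon=p/4$. For a $k\times n$ matrix $B$ with orthonormal rows, put $f_B(x)=1_S(Bx)-p$. For large $n$, concentration on the sphere gives $\lfloor2^{n^{1/4}}\rfloor$ such matrices with $\|B'B^T\|\le n^{-1/4}$ for all distinct pairs. The function $f_B$ has no weight below degree $t$, so
$$|\langle f_B,f_{B'}\rangle|\le\beta:=n^{-t/4}.$$

Suppose $\|h\|_2\le2$, and $J$ of the matrices satisfy $|\langle h,f_B\rangle|>3\sqrt\beta$. Summing these $f_B$ with signs gives $9J^2\beta\le4(J+J^2\beta)$. So $J\le1/\beta$.

Answer each query $\phi$ as if the label were independent of $x$, with mean $p$. For the target $1_S(Bx)$, this answer is off by $\langle\phi(\cdot,1)-\phi(\cdot,0),f_B\rangle$. It is therefore within tolerance $3\sqrt\beta$ for all but $1/\beta$ targets. A Boolean hypothesis $h$ of error at most $p/4$ has $\langle h,f_B\rangle\ge3p/4-5p^2/4\ge p/8$. For large $n$, it too fits at most $1/\beta$ targets. Succeeding on a uniformly random target thus takes $\Omega(\beta2^{n^{1/4}})$ queries. ∎

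## V. Discussion

For one convex set, the relevant subspace is visible because the variance drops in every relevant direction. For monotone combinations, a weaker property survives: after a suitable change of center, dilation still increases the measure. This is enough to keep the number of facets, the dimension and the accuracy out of the exponent of $n$. A difference of two convex sets lacks the property, and its exponent is unbounded.

We have not determined the best degree in Theorem 1.3. It lies between $\Omega(s)$ and $O(s^2\log 2s)$, and we conjecture that it is linear in $s$. Two further problems remain open: (a) obtain the exponent of Theorem 1.1 together with the dependence on $k$ of Theorem 1.2, and (b) base the hardness of differences on a standard cryptographic assumption, so that it applies beyond SQ algorithms.

## References

[Amb23] G. Ambrus, *A generalization of Bang's lemma*, Proc. Amer. Math. Soc. **151** (2023).

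[Bal93] K. Ball, *The reverse isoperimetric problem for Gaussian measure*, Discrete Comput. Geom. **10** (1993).

[BaL96] D. Bakry and M. Ledoux, *Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator*, Invent. Math. **123** (1996).

[Ban51] T. Bang, *A solution of the "plank problem"*, Proc. Amer. Math. Soc. **2** (1951).

[BK97] A. Blum and R. Kannan, *Learning an intersection of a constant number of halfspaces over a uniform distribution*, J. Comput. Syst. Sci. **54** (1997).

[BL76] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems*, J. Funct. Anal. **22** (1976).

[CKM21] S. Chen, A. Klivans, and R. Meka, *Learning deep ReLU networks is fixed-parameter tractable*, FOCS, 2021.

[DIKZ25] I. Diakonikolas, G. Iakovidis, D. Kane, and N. Zarifis, *Robust learning of multi-index models via iterative subspace approximation*, FOCS, 2025.

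[DKM26] I. Diakonikolas, D. Kane, and M. Ma, *Robust learning of multi-index models under logconcave distributions via weak partial learners*, arXiv:2610.41961, 2026.

[DKM+26] I. Diakonikolas, D. Kane, M. Ma, L. Ren, and T. Tran, *Beyond multi-index models: Learning intersections of degree-2 PTFs*, arXiv:2611.05114, 2026.

[DKS17] I. Diakonikolas, D. Kane, and A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, FOCS, 2017.

[DKS18] I. Diakonikolas, D. Kane, and A. Stewart, *Learning geometric concepts with nasty noise*, STOC, 2018.

[DLB25] A. Damian, J. Lee, and J. Bruna, *The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models*, 2025.

[DNS22] A. De, S. Nadimpalli, and R. Servedio, *Convex influences*, ITCS, 2022.

[Kad05] V. Kadets, *Coverings by convex bodies and inscribed balls*, Proc. Amer. Math. Soc. **133** (2005).

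[KOS08] A. Klivans, R. O'Donnell, and R. Servedio, *Learning geometric concepts via Gaussian surface area*, FOCS, 2008.

[Led94] M. Ledoux, *Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space*, Bull. Sci. Math. **118** (1994).

[LV07] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Struct. Algorithms **30** (2007).

[Naz03] F. Nazarov, *On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure*, Geometric Aspects of Functional Analysis, Springer, 2003.

[OD14] R. O'Donnell, *Analysis of Boolean functions*, Cambridge University Press, 2014.

[PSW26] L. Pesenti, L. Slot, and M. Wiedmer, *Agnostic learning in (almost) optimal time via Gaussian surface area*, arXiv:2603.06027, 2026.

[Vem10] S. Vempala, *Learning convex concepts from Gaussian distributions with PCA*, FOCS, 2010.
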